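# Sharp Sample Size Bounds for Reproducible Model Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student model distilled from a black-box teacher can change when the pseudo-data are redrawn. Zhou, Xu and Hooker stabilize the choice among $N$ candidate students by testing the empirical winner and enlarging the sample when the test fails. For normal losses with all pairs of candidates well separated, they bound the enlargement factor at sample size $n$ by a quantity of order $N^2\log N\log n$. We remove the separation condition and determine the worst-case behavior of the procedure. Let $\eta$ be the smallest standardized gap between the best student and a competitor, and write $n\eta^2=2a\log N$. The worst-case factor has order $N^{2(1-a)}\log N$ for $a<1$ and tends to $2/(a-1)$ for $1<a<3$. For $a>3$ the procedure stops, and we find the exact exponent of its failure probability, correcting the earlier bound. We also bound the sample size of the entire run, with a matching lower bound. Finally, we give versions of the upper bounds for estimated variances and losses that have only four moments. The main tool is a new anti-concentration inequality for the lead of the empirical winner.

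**Keywords:** Model Distillation, Reproducibility, Multiple Testing, Sample Size Re-estimation, Anti-concentration

## 1 Introduction

A complicated predictor is often explained by fitting a small "student" model, such as a shallow tree or a rule list, to the predictions of this "teacher" on simulated inputs. The explanation is of little use if a second simulation gives a different student. Since more inputs can always be simulated, the practical question is how many are needed.

Tests that answer this question were designed for trees in [2] and for LIME in [3]. Zhou, Xu and Hooker [1] gave a procedure for arbitrary students. It compares the empirical winner among $N$ candidates with each competitor, and stops if the p-values sum to at most $\alpha$. Otherwise it uses the observed gaps to compute a larger sample size $n'$ and starts again. Let $\omega_2$ be the probability of not stopping at size $n$, and let $\eta^*$ be the smallest standardized gap over *all pairs* of candidates. For normal loss differences with known variances, large $n$, and $\eta^*\gg\sqrt{\log N/n}$, Theorem 1 of [1] states that

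$$\omega_2\le N\sqrt{\tfrac8\pi\log\tfrac N{2\alpha}}\;e^{-n\eta^{*2}/2},\tag{1}$$

$$n'<4n\,N^2\log n\,\log\tfrac N{2\alpha}\quad\text{with high probability}.\tag{2}$$

Under this separation condition the procedure almost always stops at once. The theorem therefore does not reach the rounds in which the sample actually grows, and it does not bound the cost of a whole run. Moreover, (1) omits a term that cannot be neglected (Section 4.1).

Related work has addressed other questions. Boix-Adserà [4] develops a PAC theory of distillation. Whether an empirical winner is truly best is studied at fixed sample sizes in [5, 6, 7] and sequentially in [8]. Recalculating a sample size from an observed effect is familiar from clinical trials [9]. We know of no later improvement of (1) or (2).

In this paper we keep the procedure of [1] and strengthen its theorem in four ways.

1. We bound the law of the next sample size for every $n$ and $N$, with no separation condition. Only gaps to the best candidate enter. The factor in (2) becomes a constant once $n\eta^2$ exceeds $2\log N$ by a fixed proportion, and the corrected form of (1) needs no prefactor $N$.
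2. We bound the final sample size of the whole run.
3. We prove matching worst-case lower bounds.
4. We remove normality and known variances, at the cost of an error term of Berry–Esseen type. An analysis of this kind is proposed as future work in [1].

The main difficulty is that $n'$ is large when the winner's standardized lead is small, and the winner is itself random. A union bound over pairs shows that the lead is below $t$ with probability $O(N^2t)$. Nazarov's inequality [10, 11], applied to each possible winner, gives $O(Nt\sqrt{\log N})$. We prove the optimal order $O(Nt)$, with each candidate discounted according to its gap to the best. The appendix of [1] displays a bound of this shape in terms of $\eta^*$. It is obtained there by conditioning on the winner while keeping the unconditional normal law, a step that is not valid in general.

Our proof moves the Gaussian vector along a path that preserves its law, as in Kane [12]. It then counts first entrances, as in the spanning tree construction of Broder [13] and Aldous [14]. The non-Gaussian proof is a noise sensitivity argument, in the spirit of Peres's theorem for weighted majority [15].

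Section 2 describes the procedure and Section 3 states the results. Section 4 works through three examples, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Methodology

This section recalls the procedure of [1]. As in the theorem of that paper, the teacher $F$ and the candidates $S_1,\dots,S_N$, $N\ge2$, are fixed.

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $Z_\alpha=\bar\Phi^{-1}(\alpha)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Standardized Loss Differences

For a loss $l$ and a simulated input $X$, let

$$\xi_{jk}(X)=l(F(X),S_j(X))-l(F(X),S_k(X)).$$

For $j\ne k$, denote its mean by $\mu_{jk}$ and its variance by $\sigma_{jk}^2\in(0,\infty)$. We label the candidates in order of nondecreasing expected loss, and set

$$\eta_j=\frac{\mu_{j1}}{\sigma_{j1}}\quad(j\ge2),\qquad \eta=\min_{j\ge2}\eta_j,\qquad \Gamma=\frac{\max_{j\neq k}\sigma_{jk}}{\min_{j\ne k}\sigma_{jk}}.$$

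Then $\eta\ge\eta^*=\min_{j\neq k}|\mu_{jk}|/\sigma_{jk}$. Two poor candidates with equal expected loss force $\eta^*=0$, but do not force $\eta=0$.

Given $n$ independent inputs, let $d_{jk}$ and $\hat\sigma_{jk}^2$ be the empirical mean and variance of $\xi_{jk}$, both with divisor $n$. The test statistics are

$$T_{jk}=\sqrt n\,d_{jk}/s_{jk},$$

where $s_{jk}$ is either $\sigma_{jk}$ or $\hat\sigma_{jk}$. We use the conventions $0/0=0$ and $\pm c/0=\pm\infty$ for $c>0$. Let $\hat k$ minimize the empirical loss, with ties going to the smallest index. The *lead* of the winner is

$$M=\min_{j\ne\hat k}T_{j\hat k}=\max_k\min_{j\ne k}T_{jk}.$$

### 2.2 Choice of the Next Sample Size

Fix $\alpha\in(0,1/2)$ and a search rate $L\in(0,1]$. The sum of p-values predicted for a sample of size $rn$, and the resulting enlargement factor, are

$$\Psi(r)=\sum_{j\ne\hat k}\bar\Phi\big(\sqrt{r/2}\;T_{j\hat k}\big),\qquad R=\inf\{r\ge1:\Psi(r)\le\alpha\}.$$

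The procedure starts at $n=n_{\rm init}$. If $R=1$, it returns $S_{\hat k}$. Otherwise it takes the first of $(1+L)n,(1+2L)n,\dots$ that is at least $Rn$, rounds it up to an integer $n'$, and repeats with a fresh sample of size $n'$. Thus

$$\max\{R,1+L\}\,n\le n'\le(R+L)n+1\le3Rn.\tag{3}$$

Let $n_{\rm fin}$ be the last sample size. We put $n_{\rm fin}=\infty$ if the procedure never stops or meets $R=\infty$. By (3), all rounds together use at most $(1+1/L)n_{\rm fin}$ inputs. We omit the cutoff $n_{\max}$ of [1], since tail bounds for $n_{\rm fin}$ also bound the chance of exceeding it.

Throughout, we put

$$z=Z_{\alpha/(N-1)}\le\sqrt{2\log(N/2\alpha)},\qquad t_r=z\sqrt{2/r}.$$

If $M\ge t_r$, every term of $\Psi(r)$ is at most $\alpha/(N-1)$. Hence

$$\{R>r\}\subseteq\{M<t_r\}\qquad(r\ge1).\tag{4}$$

## 3 Theory

The successive sample sizes form a Markov process. By (3), its transitions are governed by the tail $P(R>r)$, and $\omega_2=P(R>1)$. We begin in the model of [1].

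**Assumption 1.** Each $d_{jk}$ has the law $\mathcal N(\mu_{jk},\sigma_{jk}^2/n)$, and $s_{jk}=\sigma_{jk}$.

We call the model *jointly normal* if, in addition, the vector of all $d_{jk}$ is Gaussian. This is the limit given by the multivariate central limit theorem. The correlations are unrestricted.

**Theorem 1.** *Suppose Assumption 1 holds, and let $n\ge1$ and $r\ge1$.*

*(i) We have*

$$P(R>r)\le\inf_{q\ge1}\bigg\{\frac1\alpha\sum_{j\ge2}\exp\Big(-\frac{n\eta_j^2}{2q+4/r}\Big)\bigg\}^q.$$

*In particular, with $\lambda=\log(N/\alpha)$, we always have $\omega_2\le e^{\lambda-n\eta^2/6}$, and*

$$\omega_2\le\exp\Big\{-\tfrac12\big(\sqrt n\,\eta-2\sqrt\lambda\big)^2\Big\}\qquad\text{if }n\eta^2\ge9\lambda.$$

*(ii) If the model is jointly normal, then*

$$P(R>r)\le\sqrt{\frac2\pi}\;t_r\sum_{j\ge2}e^{-(\sqrt n\eta_j-t_r)_+^2/2}\qquad\text{and}\qquad P(R>r)\lesssim t_r\,\Gamma\sqrt{\log N}.$$

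*(iii) If the model is jointly normal and $\eta>0$, then for every $x\ge n_{\rm init}$,*

$$P(n_{\rm fin}>x)\lesssim\frac z{L\sqrt x}\,\min\bigg\{\sum_{j\ge2}\frac1{\eta_j},\ \frac{\Gamma\log N}\eta\bigg\}.$$

To compare with (2), fix $\delta\in(0,1)$. If $n\eta^2\ge2a\log(N/\alpha\delta)$ for some $a>1$, then part (i) with $q=1$ gives

$$R\le\max\{1,\ 2/(a-1)\}$$

with probability at least $1-\delta$. With no condition on the gaps, part (ii) gives, with the same probability,

$$R\lesssim\delta^{-2}\min\{N^2,\ \Gamma^2\log N\}\,\log(N/\alpha).$$

The dependence on $N$ is thus polylogarithmic whenever the pairwise standard deviations are comparable.

The next theorem shows that the dependence on $N$ and $n\eta^2$ cannot be improved in general. For $m\ge0$, let $\Pi(r)$ be the supremum of $P(R>r)$ over all jointly normal models with $N$ candidates and $\sqrt n\,\eta\ge m$.

**Theorem 2.** *Let $\alpha\le0.05$.*

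*(i) Whenever $t_r\le1/(1+m)$,*

$$\Pi(r)\asymp\min\big\{1,\ N\,t_r\,e^{-m^2/2}\big\}.$$

*(ii) Fix $\alpha$ and $a$, put $m^2=2a\log N$, and let $N\to\infty$.*

- *If $0\le a<1$, then $\Pi(r_N)\to0$ if and only if $r_N/(N^{2(1-a)}\log N)\to\infty$.*
- *If $1<a<3$ and $r\ge 1$ is fixed, then $\Pi(r)\to0$ for $r>2/(a-1)$, and $\Pi(r)\to1$ for $r<2/(a-1)$.*
- *If $a>3$, the worst-case value of $\omega_2$ is $\Pi(1)=N^{-I(a)+o(1)}$, where*

$$I(a)=\begin{cases}a/3-1,&3<a\le9/2,\\ (\sqrt a-\sqrt2)^2,&a>9/2.\end{cases}$$

Take $m=1$ and $n=n_{\rm init}$ in part (i), and use the monotonicity of $\Pi$. For each $x\ge n_{\rm init}$ we obtain a model with $\eta\ge n_{\rm init}^{-1/2}$ and

$$P(n_{\rm fin}>x)\gtrsim\min\big\{1,\ Nz\sqrt{n_{\rm init}/x}\big\}\ge\min\Big\{1,\ \frac z{\sqrt x}\sum_{j\ge2}\frac1{\eta_j}\Big\}.$$

For fixed $L$, the first bound in Theorem 1(iii) is therefore attained up to a constant.

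Actual losses are not normal, and the implemented procedure estimates the variances. Our last theorem covers both points.

**Assumption 2.** For some $\kappa\ge1$ and all $j\ne k$, $\mathbb E(\xi_{jk}-\mu_{jk})^4\le\kappa\sigma_{jk}^4$. The procedure uses $s_{jk}=\hat\sigma_{jk}$.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(i) For all $r\ge1$ and $\epsilon>0$,*

$$P(R>r)\le\frac1\alpha\sum_{j\ge2}\exp\Big(-\frac{n\eta_j^2}{2+4(1+\epsilon)/r}\Big)+\frac N\alpha\sqrt{\frac\kappa n}+\frac{N\kappa}{\epsilon^2n}.$$

*(ii) For all $r\ge\max\{1,2z^2\}$,*

$$P(R>r)\lesssim t_r\sum_{j\ge2}\frac1{1+n\eta_j^2}+N\sqrt{\frac\kappa n}.$$

*(iii) If $\eta>0$, then for every $x\ge n_{\rm init}$,*

$$P(n_{\rm fin}>x)\lesssim\frac1L\bigg(\frac z{\sqrt x}\sum_{j\ge2}\frac1{\eta_j}+N\sqrt{\frac\kappa{n_{\rm init}}}\bigg).$$

By part (ii), $R\lesssim\delta^{-2}N^2\log(N/\alpha)$ outside an event of probability $O(\delta+N\sqrt{\kappa/n})$. For $n\gg\kappa N^2$, conclusion (2) thus holds without normality, known variances or separation. Its factor $\log n$ may also be replaced by any sequence tending to infinity.

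## 4 Examples

### 4.1 Two Candidates

Let $N=2$ and $m=\sqrt n\,\eta^*$ under Assumption 1. The procedure continues exactly when $|T_{21}|<\sqrt2Z_\alpha$, so

$$\omega_2=e^{-m^2/2}\int_{-\sqrt2Z_\alpha}^{\sqrt2Z_\alpha}e^{mu}\varphi(u)\,du.$$

The integral tends to infinity with $m$. Hence (1) fails for all large $n$ whenever $\eta^*>0$. A shift inside the square, as in Theorem 1(i), is necessary.

### 4.2 Discrete Losses

Let $X$ be a fair sign, and let the loss of $S_j$ be $j(j-1)/(2n)-jX$. Then $\kappa=1$ and $nd_{j+1,j}=j-\sum_iX_i$. If $\sum_iX_i\in\{1,\dots,N-1\}$, two candidates tie for first place and $R=\infty$. By Stirling's formula, this has probability $\gtrsim N/\sqrt n$ when $3\le N\le\sqrt n$. The last term of Theorem 3(ii) therefore has the right order in $N$ and $n$.

### 4.3 Limiting the Growth

The quadratic dependence on $N$ comes from overshooting, and a small change removes it. Under Assumption 1 with $\eta>0$, replace $n'$ by $\min\{n',2n\}$. Define $n_\circ$ by $\sum_{j\ge2}e^{-n_\circ\eta_j^2/6}=\alpha$, so that $n_\circ\le6\log(N/\alpha)/\eta^2$. Theorem 1(i) with $q=1$ gives $\omega_2\le\alpha^{n/n_\circ-1}$ for $n\ge n_\circ$.

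To pass a level $x\ge\max\{n_{\rm init},2n_\circ\}$, the modified process must continue at its first state above $x/2$. Hence

$$P(n_{\rm fin}>x)\le\alpha^{x/(2n_\circ)-1}.$$

## 5 Conclusions

We have determined the worst-case transitions of the testing procedure of [1]. Its behavior changes at $n\eta^2=2\log N$ and at $n\eta^2=6\log N$. A whole run can cost order $N^2\log(N/\alpha)/\eta^2$ inputs, whereas limiting each step to a doubling reduces this to order $\log(N/\alpha)/\eta^2$.

Like the theorem they improve, these results concern the cost of the procedure, not the probability that its output is the best student. The lower bounds use abstract Gaussian losses, and particular student families may behave better. We have not located the transitions within the critical windows at $a=1$ and $a=3$. If the candidates are regenerated in each round, the one-step bounds hold conditionally on them, but a bound for the whole run would need assumptions on how they are generated.

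## Appendix A Proofs

We write $m_{jk}=\sqrt n\,\mu_{jk}/\sigma_{jk}$ and $m_j=m_{j1}=\sqrt n\,\eta_j$.

We use the Berry–Esseen theorem in the following form. The distribution function of a standardized sum of $b$ i.i.d. variables differs from the normal one by at most $\rho_3/\sqrt b$, where $\rho_3$ is the standardized third absolute moment. Under Assumption 2, $\rho_3\le\sqrt\kappa$ by Cauchy–Schwarz.

### A.1 Auxiliary Lemmas

**Lemma 4.** *In a jointly normal model, for every $t>0$,*

$$P(M<t)\le\sqrt{\frac2\pi}\sum_{j\ge2}\int_0^te^{-(m_j-u)_+^2/2}\,du\qquad\text{and}\qquad P(M<t)\lesssim t\,\Gamma\sqrt{\log N}.$$

*Proof.* Write $(\sqrt n\,d_{j1})_{j\le N}=\theta+Y$ with $Y\sim\mathcal N(0,\Sigma)$. The winner is the index of the smallest coordinate, and

$$T_{jk}=m_{jk}+(Y_j-Y_k)/\sigma_{jk}.$$

We may assume that $\Sigma$ is nonsingular. Indeed, add to $Y$ a small multiple of an independent standard Gaussian vector, and recompute the $\sigma_{jk}$. As the multiple tends to zero, $M$ converges almost surely, and $m_j$ and $\Gamma$ converge. Fatou's lemma then transfers both bounds.

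**Step 1: reduction to pairs.** For $j\ne k$, define the vector

$$V^{jk}=\theta+Y-\operatorname{Cov}(Y,T_{jk})\,T_{jk}.$$

It is independent of $T_{jk}$ and equals $V^{kj}$. Its coordinates $j$ and $k$ coincide. Let $A_{jk}$ be the event that these two coordinates are strictly smaller than all the others, and put $\pi_{jk}=P(A_{jk})$.

Suppose that $\hat k=k$ and $M=T_{jk}>0$. For $i\ne j,k$, the correlation $\rho$ of $T_{ik}$ and $T_{jk}$ is less than one, and $T_{ik}\ge T_{jk}$. Hence

$$V^{jk}_i-V^{jk}_k=\sigma_{ik}(T_{ik}-\rho T_{jk})>0,$$

so $A_{jk}$ occurs. Ties have probability zero, and independence gives

$$P(M<t)\le\sum_{j<k}\pi_{jk}\,P(|T_{jk}|<t).\tag{5}$$

Put $h_u(x)=e^{-(x-u)_+^2/2}$. Then

$$P(|T_{jk}|<t)=\int_0^t\big[\varphi(|m_{jk}|-u)+\varphi(|m_{jk}|+u)\big]du\le\sqrt{\frac2\pi}\int_0^th_u(|m_{jk}|)\,du.$$

The first claim therefore follows from the inequality

$$\sum_{j<k}\pi_{jk}\,h_u(|m_{jk}|)\le\sum_{j\ge2}h_u(m_j)\qquad(u>0).\tag{6}$$

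**Step 2: proof of (6).** Take an integer $D>\max\{u^2,1\}$ and put $\epsilon=u^2/D$. The set

$$\mathcal K=\sqrt{1-\epsilon}\;\mathbb S^1\times\sqrt\epsilon\;\mathbb S^{D-1}$$

consists of unit vectors of $\mathbb R^{D+2}$. It is a continuous image of a cube, so a space-filling curve gives a continuous surjection $v:[0,1]\to\mathcal K$. With independent copies $Y^{(i)}$ of $Y$, set

$$Y(s)=\sum_{i=1}^{D+2}v_i(s)Y^{(i)}.$$

Define $T_{jk}(s)$ and $V^{jk}(s)$ from $Y(s)$ as before. These processes have three properties.

- For each fixed $s$, $V^{jk}(s)$ has the law of $V^{jk}$.
- The whole process $V^{jk}(\cdot)$ is independent of the whole process $T_{jk}(\cdot)$.
- The range of $T_{jk}(\cdot)$ is a closed interval centered at $m_{jk}$. Its radius has the law of $\sqrt{1-\epsilon}\,\chi_2+\sqrt\epsilon\,\chi_D$, with independent chi variables.

Let $H_D(x)$ be the probability that this radius is at least $x$.

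Call $\{j,k\}$ an *edge* if $T_{jk}(\cdot)$ has a zero and, at its first zero $s_{jk}$, the minimal coordinates of $\theta+Y(s_{jk})$ are exactly $j$ and $k$. At that time $\theta+Y(s_{jk})=V^{jk}(s_{jk})$. Conditioning on $T_{jk}(\cdot)$ shows that $\{j,k\}$ is an edge with probability $\pi_{jk}H_D(|m_{jk}|)$.

Call an index *visited* if its coordinate is minimal at some time. Almost surely there are no ties at time zero. Assign each edge to the endpoint whose coordinate is larger at time zero.

If $\{j,k\}$ is assigned to $j$, then $j$ is strictly behind $k$ before $s_{jk}$. So $s_{jk}>0$ is the first time that $j$ is minimal. At that time $k$ is the only other minimal index, so $j$ determines the edge. The assignment is therefore injective, takes values among the visited indices, and misses the initial winner. It follows that the number of edges is at most the number of visited indices in $\{2,\dots,N\}$.

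An index $j\ge2$ is visited only if $T_{j1}(s)\le0$ for some $s$, which has probability $H_D(m_j)$. Taking expectations,

$$\sum_{j<k}\pi_{jk}H_D(|m_{jk}|)\le\sum_{j\ge2}H_D(m_j).$$

As $D\to\infty$, the radius converges in law to $\chi_2+u$. Hence $H_D(x)\to h_u(x)$, which proves (6).

**Step 3: the second claim.** We use a computation familiar from Gaussian smoothing in online learning [16]. The event $\{\hat k=k\}$ is a polyhedron, and its facet in $\{T_{jk}=0\}$ has Gaussian surface measure $\pi_{jk}\varphi(m_{jk})$. Gaussian integration by parts gives

$$\mathbb E\big[Y_k\mathbf 1\{\hat k=k\}\big]=\sum_{j\ne k}\operatorname{Cov}(Y_k,T_{jk})\,\pi_{jk}\,\varphi(m_{jk}).$$

Sum over $k$ and use $\operatorname{Cov}(Y_j-Y_k,T_{jk})=\sigma_{jk}$. This yields

$$\sum_{j<k}\sigma_{jk}\pi_{jk}\varphi(m_{jk})=\mathbb E(Y_1-Y_{\hat k})\le\mathbb E\max_j(Y_1-Y_j)\le\sqrt{2\log N}\,\max_{j\ge2}\sigma_{j1}.$$

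Thus $\sum_{j<k}\pi_{jk}\varphi(m_{jk})\le\Gamma\sqrt{2\log N}$.

We may assume $t\le1/(2\sqrt{\log N})$, since otherwise the claim is trivial. If $|m_{jk}|\le1/t$, then $P(|T_{jk}|<t)\le2et\,\varphi(m_{jk})$. If $|m_{jk}|>1/t$, this probability is at most $2t\,\varphi(1/t-t)\le2et/N^2$. Substituting in (5) finishes the proof. ∎

**Lemma 5.** *Suppose Assumption 2 holds, and put $B=\sum_{j\ge2}(1+m_j^2)^{-1}$. For $0<t\le\max\{1,\sqrt n\,\eta/2\}$,*

$$P(M<t)\lesssim\Delta:=tB+N\sqrt{\kappa/n}.$$

*Proof.* We may assume that $\Delta$ is below a small universal constant. In particular $\kappa/n$ is small, and

$$\mathbb E\big[\sqrt n\,(d_{jk}-\mu_{jk})/\sigma_{jk}\big]^4\le3+\kappa/n\le4.\tag{7}$$

Let $Q_{jk}=n^{-1}\sum_i(\xi_{jk}(X_i)-\mu_{jk})^2$, so that $Q_{jk}\ge\hat\sigma_{jk}^2$. Let $\mathcal V$ be the event that $Q_{jk}\le2\sigma_{jk}^2$ for all pairs. Chebyshev's inequality gives $P(\mathcal V^c)\le N^2\kappa/n\le\Delta$.

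**Step 1: removing distant candidates.** If $m_j\ge2$, then $t\le m_j/2$. In that case, on $\mathcal V$, the inequality $T_{j1}<t$ implies $\sqrt n\,d_{j1}/\sigma_{j1}\le m_j/\sqrt2$. By (7),

$$P(\mathcal V,\ T_{j1}<t)\lesssim(1+m_j^2)^{-2}.\tag{8}$$

This bound is trivial when $m_j<2$. Since $M<t$ forces $T_{j1}<t$ for some $j\ge2$, (8) proves the lemma for $t\ge1/4$.

Now let $t<1/4$, and put

$$J=\{1\}\cup\{j\ge2:(1+m_j^2)^{-1}\ge t\}.$$

By (8), outside an event of probability $\lesssim\Delta$, we have $T_{j1}\ge t$ for all $j\notin J$. If $J=\{1\}$, we are done. Otherwise $|J|\le2B/t$.

Let $k$ and $M_J$ be the winner and its lead within $J$. Suppose that $M_J\ge t$ and that $T_{j1}\ge t$ for all $j\notin J$. For such $j$ we have $d_{jk}=d_{j1}+d_{1k}>0$ and $\hat\sigma_{jk}\le\hat\sigma_{j1}+\hat\sigma_{1k}$, so $T_{jk}\ge t$. Hence $M\ge t$. It remains to prove $P(M_J<t)\lesssim\Delta$.

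Set

$$c_0=4/\bar\Phi(4)^2,\qquad b=\lceil\max\{t^2n,c_0\kappa\}\rceil,\qquad\epsilon=b/n,\qquad K=\lfloor1/\epsilon\rfloor.$$

Then $\epsilon\le1/2$ and $\epsilon\lesssim t^2+\kappa/n$. It follows that $B/\sqrt K\lesssim\Delta$ and $|J|\epsilon\lesssim\Delta$.

Call a sample *good* if $\mathcal V$ holds and $|d_{jk}-\mu_{jk}|\le\sigma_{jk}/\sqrt b$ for all pairs in $J$. By (7),

$$P(\text{not good})\le\Delta+4|J|^2\epsilon^2\lesssim\Delta.\tag{9}$$

Start from an i.i.d. sample $\mathcal X_0$. Obtain $\mathcal X_{i+1}$ from $\mathcal X_i$ by redrawing a uniformly chosen set of $b$ positions. This Markov chain is stationary and reversible. Let $k_i$ be the winner within $J$ on $\mathcal X_i$.

For a fixed pair $(j,k)$, we drop the subscripts and let $U_i$ be the value of $nd$ on $\mathcal X_i$. Then

$$U_i=(1-\epsilon)U_{i-1}+b\mu+e_i,\qquad e_i=e_i^{\rm in}-e_i^{\rm out}.\tag{10}$$

Here $e_i^{\rm in}$ and $e_i^{\rm out}$ are the sums of $\xi$ over the inserted and removed points, centered given the past. Given the past they are independent. The first has variance $b\sigma^2$. The second has variance at most $b$ times the value of $Q$ on $\mathcal X_{i-1}$.

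**Step 2: a small lead is often lost.** Condition on a good $\mathcal X_0$ with $M_J<t$. Take $k=k_0$ and $j\in J\setminus\{k\}$ with $T_{jk}<t$. Then $U_0\le\sqrt{2b}\,\sigma$ and $b\mu-\epsilon U_0\le\sqrt b\,\sigma$.

By Cantelli's inequality, $-e_1^{\rm out}\le\sqrt{2b}\,\sigma$ with probability at least $1/2$. By Berry–Esseen and the choice of $c_0$, $e_1^{\rm in}\le-4\sqrt b\,\sigma$ with probability at least $\bar\Phi(4)/2$. Since $2\sqrt2+1<4$, these two events give $U_1<0$, and hence $k_1\ne k_0$. By reversibility,

$$P(M_J<t,\ \text{good})\lesssim P(k_1\ne k_0)=2P(k_1<k_0).\tag{11}$$

**Step 3: a better candidate can keep its lead.** Fix $j>k$ in $J$, so that $\mu\ge0$. Start the chain from any good sample with $U_0\ge0$. We claim that

$$\sum_{h=0}^{K-1}P(U_1>0,\dots,U_h>0)\ge\sqrt K/32.\tag{12}$$

Define the martingale $W_i=\sum_{h=1}^i(1-\epsilon)^{-h}e_h$ and the stopping time

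$$\tau=K\wedge\min\{i\ge1:W_i\le0\}.$$

By (10), $(1-\epsilon)^{-i}U_i\ge W_i$. The left side of (12) is therefore at least $\mathbb E\tau$.

Let $\Xi_i$ be $n^{-1}$ times the sum of $(\xi-\mu)^2$ over all points inserted in the first $i$ steps. On $\mathcal X_i$ we have $Q\le2\sigma^2+\Xi_i$. Wald's identity gives $\mathbb E\Xi_\tau=\epsilon\sigma^2\mathbb E\tau$. Since $(1-\epsilon)^{-K}\le4$ and $K\epsilon\le1$,

$$\mathbb EW_\tau^2\le16b\,\mathbb E\big[3\sigma^2\tau+K\Xi_\tau\big]\le64b\sigma^2\,\mathbb E\tau.$$

For a bound in the other direction, note that $\mathbb E(e_1^{\rm in})^4\le4b^2\sigma^4$, because $b\ge\kappa$. Optional stopping, Jensen's inequality and Hölder's inequality give, in turn,

$$\mathbb E(W_\tau)_+\ge\mathbb E(W_1)_+\ge\tfrac12\mathbb E|e_1^{\rm in}|\ge\frac{(b\sigma^2)^{3/2}}{2(4b^2\sigma^4)^{1/2}}=\frac{\sqrt b\,\sigma}4.$$

Finally, $W_\tau>0$ forces $\tau=K$, which has probability at most $\mathbb E\tau/K$. By Cauchy–Schwarz,

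$$b\sigma^2/16\le64b\sigma^2(\mathbb E\tau)^2/K.$$

This proves (12).

**Step 4: counting last wins.** Return to the stationary chain. For $0\le i<K$, let $E_i$ be the event that

- $k_{i+1}<k_i$ and $\mathcal X_{i+1}$ is good, and
- candidate $k_{i+1}$ is strictly ahead of candidate $k_i$ on each of $\mathcal X_{i+2},\dots,\mathcal X_K$.

Stationarity, the Markov property and (12) give

$$\sum_{i<K}P(E_i)\ge\frac{\sqrt K}{32}\,P(k_1<k_0,\ \mathcal X_1\text{ good}).$$

On $E_i$ we have $k_i\ge2$, and $i$ is the last time up to $K$ at which this candidate wins. Hence $\sum_i\mathbf 1_{E_i}$ is at most the number of candidates $j\ge2$ for which $d_{j1}\le0$ at some time up to $K$.

For the pair $(j,1)$, (10) shows that $(1-\epsilon)^{-i}(U_i-n\mu)$ is a martingale. Its second moment at time $K$ is at most $16n\sigma^2$. By Doob's inequality, $j$ is counted with probability at most $\min\{1,16/m_j^2\}\le17/(1+m_j^2)$. Consequently,

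$$P(k_1<k_0,\ \mathcal X_1\text{ good})\lesssim B/\sqrt K\lesssim\Delta.$$

Together with (9) and (11), this proves the lemma. ∎

### A.2 Proof of Theorem 1

**Step 1: part (i).** Let $p_j=\bar\Phi(\sqrt{r/2}\,T_{j1})$ for $j\ge2$. If $\sum_jp_j\le\alpha<1/2$, then every $T_{j1}$ is positive. In that case $\hat k=1$ and $R\le r$. By the inequalities of Markov and Minkowski,

$$P(R>r)\le P\Big(\sum_jp_j>\alpha\Big)\le\Big(\alpha^{-1}\sum_j\|p_j\|_q\Big)^q.$$

For $u\ge0$, Chernoff's bound gives $p_j\le e^{-uT_{j1}+u^2/r}$. Hence

$$\|p_j\|_q\le\exp\{-um_j+u^2(q/2+1/r)\}.$$

The choice $u=m_j/(q+2/r)$ proves the general bound. The two bounds on $\omega_2$ follow by taking $r=1$, with $q=1$ and with $q=\sqrt{n\eta^2/\lambda}-2$ respectively.

**Step 2: part (ii).** Combine (4) with Lemma 4, whose integrand is nondecreasing in $u$.

**Step 3: part (iii).** Put $\gamma=z\sqrt{6/x}$. We may assume $\gamma\le\eta/2$, since otherwise the claim is trivial. Let $n_0<n_1<\cdots$ be the sample sizes visited. Let $g(n)$ be the probability that $M<\gamma\sqrt n$ in a round of size $n$.

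By (3), a transition from $n$ to a size above $x$ requires $R>\max\{1,x/(3n)\}$. By (4), it then requires $M<\gamma\sqrt n$. Each round uses a fresh sample, so

$$P(n_{\rm fin}>x)\le\mathbb E\sum_ig(n_i).\tag{13}$$

Since $n_{i+1}\ge(1+L)n_i$, summing two geometric series gives, for every $c>0$,

$$\sum_i\min\big\{c\sqrt{n_i},\ (c\sqrt{n_i})^{-1}\big\}\lesssim1/L.\tag{14}$$

Lemma 4 and $\gamma\le\eta/2$ yield

$$g(n)\le\gamma\sqrt n\sum_{j\ge2}e^{-n\eta_j^2/8}.\tag{15}$$

We have $ye^{-y^2/8}\lesssim\min\{y,1/y\}$ for $y>0$. Applying (14) with $c=\eta_j$ therefore gives $\sum_ig(n_i)\lesssim(\gamma/L)\sum_j\eta_j^{-1}$, which is the first bound.

For the second bound, split the rounds at $n_i\eta^2=16\log N$. For the earlier rounds, Lemma 4 gives $g(n_i)\lesssim\gamma\sqrt{n_i}\,\Gamma\sqrt{\log N}$. These terms sum to $\lesssim\gamma\Gamma\log N/(L\eta)$. For the later rounds, (15) gives $g(n_i)\le\gamma\sqrt{n_i}\,e^{-n_i\eta^2/16}$. By (14), these sum to $\lesssim\gamma/(L\eta)$. ∎

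### A.3 Proof of Theorem 2

**Step 1: part (i).** When $t_r\le1/(1+m)$, we have $e^{-(m-t_r)_+^2/2}\le e\cdot e^{-m^2/2}$. The upper bound thus follows from Theorem 1(ii).

For the lower bound, put

$$\delta=t_r/2,\qquad h=\lfloor N/2\rfloor,\qquad K=\min\Big\{h,\ \Big\lfloor\frac1{(1+m)\delta}\Big\rfloor\Big\},\qquad G=\lfloor h/K\rfloor.$$

Then $K\ge1$ and $h/2\le GK\le h$. Divide the last $GK$ indices into $G$ consecutive groups of size $K$. Let $W_0,\dots,W_G$ be independent standard normal variables. If $j$ is the $i$th member of group $g$, set

$$U_j=m+(i-1)\delta-W_g.$$

For all other $j\ge2$, set $U_j=m-W_0$. For a parameter $\Lambda>1$, consider the jointly normal model

$$\sqrt n\,d_{j1}=\Lambda^jU_j\qquad(j\ge2).$$

Candidate 1 has the smallest expected loss, and $\sqrt n\,\eta\ge m$. The order of the other expected losses plays no role here.

Let $E$ be the event that, for some $g\ge1$, we have $m<W_g<m+K\delta$ and $W_{g'}<m$ for all $g'>g$. On $E$, the largest index $k$ with $U_k<0$ lies in group $g$. It satisfies $|U_k|\le\delta$ and $k-1\ge N/2$. As $\Lambda\to\infty$, this candidate becomes the winner, and $T_{jk}\to|U_k|$ for every $j<k$. Hence, on $E$,

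$$\liminf_{\Lambda\to\infty}\Psi(r)\ge\frac N2\,\bar\Phi(z/2)\ge\frac N2\,e^{3z^2/8}\,\bar\Phi(z)>\alpha.$$

Here we used that $\bar\Phi/\varphi$ is decreasing and that $z\ge Z_{0.05}>1.6$. Fatou's lemma gives $\Pi(r)\ge P(E)$.

Let $p=P(m<W_1<m+K\delta)$. Since $K\delta\le1/(1+m)$, we have $p\ge e^{-1}K\delta\,\varphi(m)$. Moreover,

$$P(E)=p\sum_{i=0}^{G-1}(1-\bar\Phi(m))^i\gtrsim\min\{pG,\ p/\bar\Phi(m)\},$$

and $pG\gtrsim Nt_re^{-m^2/2}$. If $K=h$, then $G=1$ and $P(E)=pG$. If $K<h$, then $K\delta\ge1/(2+2m)$, and the bound $\bar\Phi(m)\lesssim\varphi(m)/(1+m)$ gives $p/\bar\Phi(m)\gtrsim1$. This proves (i).

**Step 2: part (ii).** Since $z^2\sim2\log N$, the case $a<1$ follows from (i) and the monotonicity of $\Pi$. The upper bounds for $a>1$ follow from Theorem 1(i). For the lower bounds we use the following fact.

*Suppose $T_{21},\dots,T_{N1}$ are independent $\mathcal N(m',v)$ variables, with $m'=\sqrt{2a'\log N}+O(1)$ and $0<v<a'<v+2/r$. Then $P(R>r)\to1$.*

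Indeed, $N\bar\Phi(m'/\sqrt v)\to0$, so candidate 1 wins with probability tending to one. The sum $\sum_{j\ge2}\bar\Phi(\sqrt{r/2}\,T_{j1})$ has independent terms in $[0,1]$, and its mean is

$$(N-1)\,\bar\Phi\big(m'/\sqrt{v+2/r}\big)\to\infty.$$

Its variance is at most its mean. By Chebyshev's inequality, it exceeds $\alpha$ with probability tending to one. This proves the fact.

Taking $v=1$ and $a'=a$ settles the case $1<a<3$.

For $a>3$, fix $\rho\in(0,1)$ and take

$$\sqrt n\,d_{j1}=T_{j1}=m-\sqrt\rho\,W_0-\sqrt{1-\rho}\,W_j$$

with independent standard normal variables $W_0,W_2,\dots,W_N$. Fix $a'\in(1-\rho,3-\rho)$, and let $w=(\sqrt a-\sqrt{a'})\sqrt{2\log N/\rho}$. Conditionally on $W_0$, the fact applies with $r=1$ and $v=1-\rho$, uniformly over $W_0\in[w,w+1]$. Therefore

$$\Pi(1)\ge N^{-(\sqrt a-\sqrt{a'})^2/\rho+o(1)}.$$

Let $a'\uparrow3-\rho$, and then let $\rho\to\min\{1,3-9/a\}$. The quantity $(\sqrt a-\sqrt{3-\rho})^2/\rho$ tends to $I(a)$. ∎

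### A.4 Proof of Theorem 3

**Step 1: part (i).** Since $\hat\sigma_{j1}^2\le Q_{j1}$, Chebyshev's inequality shows that $\hat\sigma_{j1}^2\le(1+\epsilon)\sigma_{j1}^2$ for all $j\ge2$, outside an event of probability at most $N\kappa/(\epsilon^2n)$. Put

$$s^2=2(1+\epsilon)/r,\qquad p_j=\bar\Phi\big(\sqrt n\,d_{j1}/(s\sigma_{j1})\big).$$

If these variance bounds hold and $\sum_jp_j\le\alpha$, then $\hat k=1$ and $R\le r$.

Each $p_j$ is a monotone function of $d_{j1}$ with values in $[0,1]$. By Berry–Esseen, its mean differs from the Gaussian value by at most $\sqrt{\kappa/n}$. Hence

$$\mathbb Ep_j\le\bar\Phi\big(m_j/\sqrt{1+s^2}\big)+\sqrt{\kappa/n}\le e^{-m_j^2/(2+2s^2)}+\sqrt{\kappa/n}.$$

Markov's inequality completes this part.

**Step 2: parts (ii) and (iii).** In (ii) we have $t_r\le1$, so the claim follows from (4) and Lemma 5.

For (iii), we may again assume $\gamma=z\sqrt{6/x}\le\eta/2$. Inequality (13) did not use normality. Lemma 5 with $t=\gamma\sqrt n$ gives

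$$g(n)\lesssim\gamma\sum_{j\ge2}\frac{\sqrt n}{1+n\eta_j^2}+N\sqrt{\frac\kappa n}.$$

Sum over the visited sample sizes. By (14), the first term contributes $\lesssim(\gamma/L)\sum_j\eta_j^{-1}$. The second is dominated by a geometric series and contributes $\lesssim L^{-1}N\sqrt{\kappa/n_{\rm init}}$. ∎
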